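\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Var}{\mathrm{Var}}

\title{Online MDP with Transition Prototypes:\\ Minimax Regret and the Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

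\begin{abstract}
We study an episodic Markov Decision Process (MDP) with $L$ layers, each governed by one of $K$ known transition prototypes. Under a regularity condition with constant $\gamma$, Sun, Qi and Shen gave the regret bound $O(\gamma L^2\sqrt{T|\St||\A|\ln(LT/\delta)})$ over $T$ episodes. We show that the minimax expected regret is
\[
\Theta\Big(\min\Big\{LT,\ \gamma L^2\sqrt{T\ln\big(1+\tfrac{K}{\gamma^2L}\big)}\Big\}\Big),
\]
with universal constants, once $T\ge\min\{K,\lceil\gamma^2L\rceil\}L\ln^2L$. For smaller $T$ our bounds differ by a factor $O(\sqrt{\ln L})$. The rate does not involve the numbers of states and actions, and it equals $\sqrt{L^3KT}$ when the regularity condition is dropped. It is attained by a polynomial-time algorithm in which groups of prototypes place risk-averse bids. For algorithms that must play a maximin policy against the surviving prototypes, we show that the optimal rate is $\min\{LT,\gamma L^2\sqrt{T\ln(KL/\delta)}\}$ for every $T$.
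\end{abstract}

\section{Introduction}

A planner who models a system as an MDP often has several competing estimates of its dynamics. In medical decision making, for instance, different studies lead to different models of the same disease \citep{steimle}. If one of the estimates is correct, the cost of learning should depend on how many estimates there are, however large the system may be.

\citet{sun} formalized this situation as an online MDP with transition prototypes. Each of the $L$ layers of the MDP follows one of at most $K$ known kernels. Their algorithm, RPO-AAS, discards implausible prototypes and plays a maximin policy against the others. They assume that the distance between a prototype and the true kernel varies by at most a factor $\gamma$ within a layer. Their main theorem states that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\Reg\le L^2\gamma\sqrt{4T|\St||\A|\ln(3LT/\delta)} .
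\end{equation}
This bound grows with $|\St|$ and $|\A|$ as fast as bounds that use no prototypes. It is also vacuous for large $\gamma$, and it comes without a lower bound.

In this paper we determine the optimal regret in this model. Our algorithm divides the prototypes of each layer into groups. It is pessimistic within a group and optimistic across groups. Each group bids a cautious estimate of the continuation value, the planner follows the highest bid, and the winner pays for any shortfall out of a fixed budget. The best number of groups turns out to be
\[
m_*=\min\{K,\lceil\gamma^2L\rceil\}.
\]
Our contributions are the following.
\begin{enumerate}
\item We propose the algorithm PO-RB, whose expected regret is
\[
O\Big(\gamma L^2\sqrt{T\ln\big(1+K/(\gamma^2L)\big)}+m_*L^2\ln L\Big),
\]
and we prove a corresponding high-probability bound (Theorem~\ref{thm:main}). The leading term is $O(\sqrt{L^3KT})$ for every $\gamma$, including $\gamma=\infty$. For example, with two prototypes per layer it improves \eqref{eq:old} by a factor of order $\gamma\sqrt{L|\St||\A|\ln(LT)}$.
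\item We prove a lower bound that matches the leading term up to a universal constant, jointly in $L$, $K$, $\gamma$ and $T$ (Theorem~\ref{thm:lower}).
\item We give an algorithm, RPO-LR, that has the maximin guarantee of RPO-AAS and regret at most $\frac52\gamma L^2\sqrt{T\ln(KL/\delta)}$. No algorithm with this guarantee has a better rate (Theorems~\ref{thm:robust} and~\ref{thm:roblower}).
\end{enumerate}

\section{Related Work}

The closest work is \citet{sun}, whose model and assumption we adopt. Without prototypes, the minimax regret of a layered MDP is $\tilde\Theta(L\sqrt{|\St||\A|T})$ \citep{azar,domingues,zhang}; see \citet{zamir} for recent work on the logarithmic factors. Tabular bounds remain preferable when $|\St||\A|$ is small. Our minimax statements place no restriction on $|\St|$ and $|\A|$.

Several papers assume that the MDP lies in a known set of $M$ models. \citet{chen} and \citet{mutti} obtain logarithmic regret under separation conditions. \citet{ye} obtain $\tilde O(L\sqrt{MT})$, in our normalization, without separation. Here, however, $M$ is exponential in $L$. Optimistic maximum likelihood \citep{liu} replaces $M$ by $d\ln M$, where $d$ is an eluder dimension. The sharpest such bound that we know is that of \citet{wang}, whose worst-case leading term is $\tilde O(L\sqrt{Td\ln M})$. In our model $\ln M$ is of order $L\ln K$ and $d$ can be of order $KL$, which gives $\tilde O(L^2\sqrt{KT})$. Theorem~\ref{thm:main} removes a factor $\sqrt L$ and all logarithms from this term without any assumption, and it gains more when $K>\gamma^2L$.

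Robust dynamic programming with rectangular ambiguity sets is due to \citet{iyengar} and \citet{nilim}. \citet{slivkins} characterize when learning without exploration has sublinear regret. \citet{song} prove a trade-off between robustness and exploration in a Bayesian model. Our Theorem~\ref{thm:roblower} is a frequentist statement about maximin policies.

We borrow several ideas. An auction among hypotheses that pay for unkept promises appears in \citet{oesterheld}, with asymptotic guarantees. Related elimination rules are used by \citet{pacchiano} and \citet{ye}. \citet{atan} combine optimism across groups of arms with greedy play inside a group, and \citet{chenhe} find rates of the form $\sqrt{mT\ln(1+K/m)}$ for bandits with grouped feedback. In those two papers the groups are part of the problem. Our bids use the exponential utility of \citet{howard}. Our candidate sets and their Hellinger analysis are standard \citep{liu,wang}, and we use the law of total variance as in \citet{azar}. Our hard instance builds on the chain of bandit problems of \citet{zhou}.

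\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

\paragraph{Loop-Free MDP.}
The finite state space $\St$ is a disjoint union of layers $\St_0=\{s_0\},\St_1,\dots,\St_L=\{s_L\}$, with $L\ge2$. The action set $\A$ is finite and the reward $r(s,a)\in[0,1]$ is known. Action $a$ at a state $s\in\St_l$ leads to a state drawn from an unknown distribution $P_0(s,a)$ on $\St_{l+1}$. Unless stated otherwise, $l$ ranges over $0,\dots,L-1$.

Let $R(\pi,P)$ be the expected reward of \emph{one} episode under a Markov policy $\pi$ and a kernel $P$. Let $V^*$ be the optimal value function under $P_0$, and let $\pi^*$ be a deterministic policy that is optimal at every state. In episode $t$ the learner chooses $\pi_t$ and observes the trajectory $(s_{t,l},a_{t,l})_l$. Its regret is
\[
\Reg=\sum_{t=1}^T\big(V^*(s_0)-R(\pi_t,P_0)\big)\le LT .
\]

\paragraph{Transition Prototypes.}
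Layer $l$ has a known set $\K_l$ of at most $K$ prototypes, where $K\ge2$. Prototype $k\in\K_l$ specifies $P^k(s,a)$ for all $(s,a)\in\St_l\times\A$. An unknown $k_l^*\in\K_l$ agrees with $P_0$ on the whole layer. We state the assumption of \citet{sun} in the form used in their proofs.

\begin{assumption}\label{as}
There is a constant $\gamma\ge1$ such that, for all $l$, $k\in\K_l$ and $(s,a),(s',a')\in\St_l\times\A$,
\[
\|P^k(s',a')-P_0(s',a')\|_1\le\gamma\,\|P^k(s,a)-P_0(s,a)\|_1 .
\]
\end{assumption}

We write $\gamma=\infty$ when the assumption is not imposed. An \emph{$(L,K,\gamma)$-instance} is any problem of the above form. We set $d_l(k)=\min_{(s,a)\in\St_l\times\A}\|P^k(s,a)-P_0(s,a)\|_1$.

\subsection{Preliminaries}

\paragraph{Ambiguity sets.}
For a distribution $\mu$ we write $\mu f=\sum_x\mu(x)f(x)$, and $Pf(s,a)$ stands for $P(s,a)f$. Nonempty sets $\K_{l,t}\subseteq\K_l$ generate the rectangular ambiguity set
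\begin{equation}\label{eq:U}
\U_t=\big\{P:\ P(s,a)\in\{P^k(s,a):k\in\K_{l,t}\}\text{ for all }l\text{ and }(s,a)\in\St_l\times\A\big\}.
\end{equation}
The recursion $V(s)=\max_a[r(s,a)+\min_{k\in\K_{l,t}}P^kV(s,a)]$ with $V(s_L)=0$ yields a policy that maximizes $\min_{P\in\U_t}R(\pi,P)$ \citep{iyengar,nilim}. We call any such maximizer \emph{maximin}.

\paragraph{Certainty equivalents.}
For $\theta>0$ let $\CE_\theta(\mu,f)=-\theta^{-1}\ln(\mu e^{-\theta f})$. If $0\le f\le L$ and $\theta\le1/L$, then
\begin{equation}\label{eq:CE}
\CE_\theta(\mu,f)\le\mu f,\qquad|\CE_\theta(\mu,f)-\CE_\theta(\mu',f)|\le L\|\mu-\mu'\|_1 .
\end{equation}
Both facts are verified in Appendix~\ref{app:alg}.

\paragraph{Total variance.}
Let $v_l$ be the expectation of $\Var_{P_0(s_l,a_l)}(V^*)$ along a trajectory of $\pi^*$ under $P_0$. The centered return of $\pi^*$ is the sum of the martingale differences $V^*(s_{l+1})-P_0V^*(s_l,a_l)$. The return lies in $[0,L]$, so
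\begin{equation}\label{eq:var}
\textstyle\sum_lv_l\le L^2/4 .
\end{equation}

\paragraph{Martingale inequalities.}
A nonnegative supermartingale that starts at $1$ ever exceeds $1/\eta$ with probability at most $\eta$ \citep{ville}. If $W$ is a sum of $N$ martingale differences, each conditionally confined to an interval of length $L$, then $\E|W|\le L\sqrt N/2$, and the Azuma--Hoeffding inequality gives $\prb(W>L\sqrt{Nx})\le e^{-2x}$.

\section{The PO-RB Algorithm}

This section describes the candidate sets and then the auction that is run on top of them. All proofs are in the appendices.

The likelihood of $k\in\K_l$ before episode $t$ is $\Lambda_t(k)=\prod_{i<t}P^k(s_{i,l+1}\mid s_{i,l},a_{i,l})$. For a nonempty $G\subseteq\K_l$ and $\eta\in(0,1)$, define the nonempty set
\[
C_t(G,\eta)=\Big\{k\in G:\ \Lambda_t(k)\ge(\eta/|G|)^2\max_{k'\in G}\Lambda_t(k')\Big\}.
\]

\begin{lemma}\label{lem:set}
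Fix $l$, $\eta$ and a set $G\subseteq\K_l$ that contains $k_l^*$. With probability at least $1-\eta$, the following hold for all $t\ge1$:
\begin{enumerate}
\item[(i)] $k_l^*\in C_t(G,\eta)$;
\item[(ii)] every $k\in C_t(G,\eta)$ satisfies $d_l(k)\le5\sqrt{\ln(|G|/\eta)/t}$.
\end{enumerate}
\end{lemma}

The inputs of the algorithm are $T$, a confidence level $\delta\in(0,1/4]$ and an integer $m\in\{1,\dots,K\}$. Put $n=\lceil K/m\rceil$ and $\beta=\ln(1/\delta)$. Let $J$ be the least positive integer with
\begin{equation}\label{eq:J}
2^J\ge\max\big\{\sqrt{T/(mL\beta)},\ (\ln L)/\beta\big\}.
\end{equation}
Each level $j=0,\dots,J$ has a risk aversion, an error probability and a budget:
\[
\theta_j=\frac{2^{j-J}}{2L},\qquad
\delta_j=\begin{cases}\delta^{j+1},&j<J,\\ \delta^{J+1}/L,&j=J,\end{cases}\qquad
w_j=\frac{\ln(1/\delta_j)}{\theta_j}.
\]
Ties in Algorithm~\ref{alg} are broken by a fixed rule.

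\begin{algorithm}[ht]
\caption{Policy Optimization with Robust Bids (PO-RB)}\label{alg}
\begin{algorithmic}[1]
\STATE Partition each $\K_l$ arbitrarily into at most $m$ groups of size at most $n$.
\STATE For each layer, group $G$ and level $j$, create an active bidder $(G,j)$ with debt $0$.
\FOR{$t=1,\dots,T$}
\STATE Set $\K_{l,t}=C_t(\K_l,\delta/(LT))$ for all $l$, and $V_t(s_L)=0$.
\FOR{$l=L-1,\dots,0$ and $s\in\St_l$}
\FOR{$a\in\A$}
\STATE Floor and cap: $\underline b_t(s,a)=\min_{k\in\K_{l,t}}P^kV_t(s,a)$ and $\overline b_t(s,a)=\max_{k\in\K_{l,t}}P^kV_t(s,a)$.
\STATE Each active $(G,j)$ of layer $l$ bids $\min\big\{\overline b_t(s,a),\ \min_{k\in C_t(G,\delta_j)}\CE_{\theta_j}(P^k(s,a),V_t)\big\}$.
\STATE The price $b_t(s,a)$ is the maximum of the floor and all bids.
\ENDFOR
\STATE Set $V_t(s)=\max_a[r(s,a)+b_t(s,a)]$ and let $\pi_t(s)$ be a maximizer.
\ENDFOR
\STATE Run $\pi_t$ for one episode.
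\FOR{each $l$ with $b_t(s_{t,l},a_{t,l})>\underline b_t(s_{t,l},a_{t,l})$}
\STATE Add the charge $b_t(s_{t,l},a_{t,l})-V_t(s_{t,l+1})$ to the debt of the highest bidder at $(s_{t,l},a_{t,l})$.
\STATE If this bidder has level $j$ and its debt exceeds $w_j$, deactivate it permanently.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Charges can be negative. A bidder of low level bids close to the mean and has a large budget, but may go bankrupt by bad luck. Higher levels are more cautious and more reliable, and they replace the lower levels that fail. Their budgets decay geometrically, apart from a term $2L\ln L$ at the top level. This is how we avoid union bounds over layers and episodes in the leading term.

PO-RB keeps the performance certificate of RPO-AAS. Let $\Ev$ be the event that the conclusions of Lemma~\ref{lem:set} hold in every layer with $G=\K_l$ and $\eta=\delta/(LT)$. A union bound gives the following.

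\begin{proposition}\label{prop:cert}
We have $\prb(\Ev)\ge1-\delta/T$. On $\Ev$, every episode satisfies $P_0\in\U_t$, and hence $R(\pi_t,P_0)\ge\min_{P\in\U_t}R(\pi_t,P)$ and $\underline b_t\le P_0V_t\le\overline b_t$.
\end{proposition}

\section{Theoretical Results}

We present the regret bound, the matching lower bound, and then guarantees for individual episodes.

\subsection{Analysis of Regret}

Along the trajectory we have $V_t(s_{t,l})=r(s_{t,l},a_{t,l})+b_t(s_{t,l},a_{t,l})$. Telescoping gives
\begin{equation}\label{eq:dec}
\Reg=\sum_t\big(V^*(s_0)-V_t(s_0)\big)+\sum_{t,l}\big(b_t(s_{t,l},a_{t,l})-V_t(s_{t,l+1})\big)+W_1,
\end{equation}
where $W_1=\sum_t\big(\sum_lr(s_{t,l},a_{t,l})-R(\pi_t,P_0)\big)$ is a sum of martingale differences. The argument has three steps. First, the budgets control the second sum, however wrong the bidders are.

\begin{lemma}\label{lem:budget}
On every sample path, the sum of all charges is at most $15mL^2\beta\,2^J$.
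\end{lemma}

Second, the bidders of the group $G_l^*$ that contains $k_l^*$ are unlikely to go bankrupt.

\begin{lemma}\label{lem:active}
For every $l$ and $j$ there is an event $\Ev_{l,j}$ of probability at least $1-2\delta_j$ on which the bidder $(G_l^*,j)$ is never deactivated and the conclusions of Lemma~\ref{lem:set} hold for $C_t(G_l^*,\delta_j)$.
\end{lemma}

Third, we bound the value lost through caution. The risk aversion of layer $l$ is weighted by the deterministic quantity $v_l$. We can therefore let each layer use its own random level, and take expectations one layer at a time.

\begin{lemma}\label{lem:opt}
Let $V:\St\to[0,L]$ satisfy $V(s_L)=0$. Suppose that $\vartheta_l\in(0,\frac1{2L}]$ and $\xi_l\ge0$ are such that
\[
V(s)\ge r(s,a)+\CE_{\vartheta_l}(P_0(s,a),V)-L\xi_l\qquad\text{for all $l$ and }(s,a)\in\St_l\times\A .
\]
Then $V^*(s_0)-V(s_0)\le\sum_l(6\vartheta_lv_l+3L\xi_l)$.
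\end{lemma}

These lemmas lead to our main result.

\begin{theorem}[Regret of PO-RB]\label{thm:main}
Let $\gamma\in[1,\infty]$, $m_*\le m\le K$ and $\delta\in(0,1/4]$. On every $(L,K,\gamma)$-instance, with probability at least $1-\delta$, PO-RB satisfies
\[
\Reg\le320\sqrt{L^3mT\ln\frac{\lceil K/m\rceil}{\delta}}+30\,mL^2\ln L .
\]
The same quantity bounds $\E[\Reg]$.
\end{theorem}

The choice $m=K$ is always allowed and needs no assumption. With $\delta=1/4$ it gives $\E[\Reg]=O(\sqrt{L^3KT}+KL^2\ln L)$. The best choice, $m=m_*$, uses the value of $\gamma$. We have not optimized the constants.

\subsection{A Matching Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. For all $L,K\ge2$, $\gamma\in[1,\infty]$ and $T\ge1$, and for every algorithm, some $(L,K,\gamma)$-instance with $K+1$ actions and $O(K)$ states per layer satisfies
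\[
\E[\Reg]\ge c\min\Big\{LT,\ \sqrt{L^3m_*T\ln(1+K/m_*)}\Big\}.
\]
\end{theorem}

Each layer of the hard instance is a $K$-armed bandit whose best arm slightly reduces a failure probability of order $1/L$. The transitions also carry a weak signal about the true prototype, just strong enough for Assumption~\ref{as} to hold.

\begin{corollary}[Minimax regret]\label{cor}
Let
\[
\mathcal R=\min\Big\{LT,\ \gamma L^2\sqrt{T\ln\big(1+K/(\gamma^2L)\big)}\Big\},
\]
read as $\min\{LT,\sqrt{L^3KT}\}$ when $\gamma=\infty$. If $T\ge m_*L\ln^2L$, the minimax expected regret over $(L,K,\gamma)$-instances is $\Theta(\mathcal R)$. For every $T$ it is $\Omega(\mathcal R)$ and $O(\mathcal R\sqrt{\ln L})$. All constants are universal.
\end{corollary}

In particular, Assumption~\ref{as} improves the rate $\mathcal R$ only when $K$ is much larger than $\gamma^2L$.

\subsection{Finite-Sample Guarantee and Convergence}

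Prices always lie between the floor and the cap. This limits the loss from exploration in every single episode.

\begin{theorem}[Finite-sample guarantee and convergence]\label{thm:finite}
Let $\gamma<\infty$ and run PO-RB with any $m\in\{1,\dots,K\}$. On the event $\Ev$, for all $t\le T$,
\[
V^*(s_0)-R(\pi_t,P_0)\le\tfrac52\gamma L^2\sqrt{\ln(KLT/\delta)/t}.
\]
Moreover, if $h$ is the smallest positive value of $d_l(k)$, then on $\Ev$ the policy $\pi_t$ is optimal whenever $t>25\ln(KLT/\delta)/h^2$.
\end{theorem}

Neither statement involves $|\St|$ or $|\A|$, unlike Theorems 2 and 3 of \citet{sun}.\footnote{Their convergence threshold is printed with $1/h$. Its proof needs a confidence radius below $h/2$, which takes a number of episodes proportional to $1/h^2$.} Summing over $t$ gives $\Reg\le5\gamma L^2\sqrt{T\ln(KLT/\delta)}$ on $\Ev$. So PO-RB with $m=K$ also benefits from Assumption~\ref{as}, without knowing $\gamma$.

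The bound \eqref{eq:old} does not depend on $K$. The next result completes the comparison when $K$ is extremely large. Let $S_{\max}=\max_l|\St_l|$.

\begin{proposition}\label{prop:net}
Suppose $\gamma\le\sqrt T$. Without knowing $\gamma$, one can select at most $K'=\lceil5LT^2/\delta\rceil^{S_{\max}}$ prototypes per layer so that the following holds. When the algorithms of this paper are run on the selected prototypes, their high-probability regret bounds hold with $\min\{K,K'\}$ in place of $K$, after adding $L$ to the bound and $\delta$ to the failure probability.
\end{proposition}

Hence regret $O(\gamma L^2\sqrt{TS_{\max}\ln(LT/\delta)})$ is achievable for every $K$; for $\gamma>\sqrt T$ this follows from $\Reg\le LT$. Even in this regime, the factor $|\St||\A|$ in \eqref{eq:old} is replaced by the size of one layer.

\section{Extension to Maximin Algorithms: The Price of Robustness}

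The policies of PO-RB need not be maximin, whereas those of RPO-AAS are. Call an algorithm \emph{$\delta$-robust} if it has two properties:
\begin{enumerate}
\item[(a)] Before each episode it selects nonempty sets $\K_{l,t}\subseteq\K_l$, by any rule, and it plays a maximin policy for the set $\U_t$ in \eqref{eq:U}.
\item[(b)] On every $(L,K,\gamma)$-instance, with probability at least $1-\delta$, we have $P_0\in\U_t$ for all $t\le T$.
\end{enumerate}
These are the guarantees in Lemma 1 and Proposition 1 of \citet{sun}.

Robust Policy Optimization with Likelihood Ratios (RPO-LR) is Algorithm~\ref{alg} with no bidders and with $\K_{l,t}=C_t(\K_l,\delta/L)$. Its price is always the floor, so it performs robust backward induction. It needs neither $\gamma$ nor $T$.

\begin{theorem}[Regret of RPO-LR]\label{thm:robust}
Let $\gamma<\infty$ and $\delta\in(0,1)$. RPO-LR is $\delta$-robust. With probability at least $1-\delta$, for all $t$ and $T$,
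\[
V^*(s_0)-R(\pi_t,P_0)\le\tfrac54\gamma L^2\sqrt{\ln(KL/\delta)/t},\qquad
\Reg\le\tfrac52\gamma L^2\sqrt{T\ln(KL/\delta)} .
\]
\end{theorem}

Every factor in this regret bound is necessary, including the logarithm.

\begin{theorem}[Lower bound for robust algorithms]\label{thm:roblower}
There is a universal $c>0$ with the following property. For all $L,K\ge2$, $\gamma\in[1,\infty)$, $T\ge1$ and $\delta\in(0,1/16]$, and for every $\delta$-robust algorithm, there is an $(L,K,\gamma)$-instance on which, with probability at least $1/3$,
\[
\Reg\ge c\min\big\{LT,\ \gamma L^2\sqrt{T\ln(KL/\delta)}\big\}.
\]
\end{theorem}

\citet{sun} obtain the same upper bound for their robust and non-robust algorithms. The optimal rates, by contrast, are different. For $K=2$, fixed $\delta$ and large $T$, maximin play multiplies the optimal regret by $\Theta(\gamma\sqrt{L\ln L})$. Without Assumption~\ref{as}, it forces linear regret in the worst case.

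\section{Conclusion}

We have identified the minimax regret of online MDPs with transition prototypes, both for unrestricted algorithms and for algorithms that play maximin policies. The second characterization holds for all $T$. The first leaves a factor $O(\sqrt{\ln L})$ when $T<m_*L\ln^2L$, and we do not know whether the term $mL^2\ln L$ in Theorem~\ref{thm:main} can be removed. It is also open whether the exact rate can be attained without knowing $\gamma$. Our results are theoretical, and we have not evaluated the algorithms numerically.

\begin{thebibliography}{99}

\bibitem[Atan et~al.(2014)]{atan}
Atan, O.; Tekin, C.; and van der Schaar, M. 2014. Global bandits with H\"older continuity. arXiv:1410.7890.

\bibitem[Azar et~al.(2017)]{azar}
Azar, M.~G.; Osband, I.; and Munos, R. 2017. Minimax regret bounds for reinforcement learning. In \emph{ICML}.

\bibitem[Chen et~al.(2023)]{chenhe}
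Chen, H.; He, Y.; and Zhang, C. 2023. On interpolating experts and multi-armed bandits. arXiv:2307.07264.

\bibitem[Chen et~al.(2022)]{chen}
Chen, X.; Hu, J.; Jin, C.; Li, L.; and Wang, L. 2022. Understanding domain randomization for sim-to-real transfer. In \emph{ICLR}.

\bibitem[Domingues et~al.(2021)]{domingues}
Domingues, O.~D.; M\'enard, P.; Kaufmann, E.; and Valko, M. 2021. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{ALT}.

\bibitem[Howard and Matheson(1972)]{howard}
Howard, R.~A.; and Matheson, J.~E. 1972. Risk-sensitive Markov decision processes. \emph{Management Science}, 18(7): 356--369.

\bibitem[Iyengar(2005)]{iyengar}
Iyengar, G.~N. 2005. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2): 257--280.

\bibitem[Liu et~al.(2023)]{liu}
Liu, Q.; Netrapalli, P.; Szepesv\'ari, C.; and Jin, C. 2023. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. In \emph{STOC}.

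\bibitem[Mutti and Tamar(2024)]{mutti}
Mutti, M.; and Tamar, A. 2024. Test-time regret minimization in meta reinforcement learning. In \emph{ICML}.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim}
Nilim, A.; and El~Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5): 780--798.

\bibitem[Oesterheld et~al.(2023)]{oesterheld}
Oesterheld, C.; Demski, A.; and Conitzer, V. 2023. A theory of bounded inductive rationality. In \emph{TARK}, EPTCS 379, 421--440.

\bibitem[Pacchiano et~al.(2020)]{pacchiano}
Pacchiano, A.; Dann, C.; Gentile, C.; and Bartlett, P. 2020. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.

\bibitem[Slivkins et~al.(2025)]{slivkins}
Slivkins, A.; Xu, Y.; and Zuo, S. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

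\bibitem[Song et~al.(2026)]{song}
Song, M.; Wang, Y.; and Zhou, E. 2026. Evolving robustness--exploration trade-off in online reinforcement learning. arXiv:2605.24345.

\bibitem[Steimle et~al.(2021)]{steimle}
Steimle, L.~N.; Kaufman, D.~L.; and Denton, B.~T. 2021. Multi-model Markov decision processes. \emph{IISE Transactions}.

\bibitem[Sun et~al.(2024)]{sun}
Sun, S.; Qi, M.; and Shen, Z.-J.~M. 2024. Online MDP with transition prototypes: A robust adaptive approach. arXiv:2412.14075. Conference version in \emph{AAAI} 2025.

\bibitem[Ville(1939)]{ville}
Ville, J. 1939. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

\bibitem[Wang et~al.(2024)]{wang}
Wang, Z.; Zhou, D.; Lui, J.~C.~S.; and Sun, W. 2024. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

\bibitem[Ye et~al.(2023)]{ye}
Ye, H.; Chen, X.; Wang, L.; and Du, S.~S. 2023. On the power of pre-training for generalization in RL: Provable benefits and hardness. In \emph{ICML}.

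\bibitem[Zamir et~al.(2026)]{zamir}
Zamir, G.; Boone, V.; Zurek, M.; and Chen, Y. 2026. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.

\bibitem[Zhang et~al.(2024)]{zhang}
Zhang, Z.; Chen, Y.; Lee, J.~D.; and Du, S.~S. 2024. Settling the sample complexity of online reinforcement learning. In \emph{COLT}.

\bibitem[Zhou et~al.(2021)]{zhou}
Zhou, D.; Gu, Q.; and Szepesv\'ari, C. 2021. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. In \emph{COLT}.

\end{thebibliography}

\appendix

\section{Additional Analysis of Algorithm 1}\label{app:alg}

Throughout the appendices, $\Hi_t$ is the $\sigma$-field generated by the learner's random seed and the first $t-1$ episodes. The policy $\pi_t$ is $\Hi_t$-measurable.

\paragraph{Backward Induction.}
Each price lies between the floor and the cap, and both are averages of $V_t$ over the next layer. By induction, $0\le V_t\le L-l$ on $\St_l$. In particular, every charge is at most $L$. We also use the following telescoping identity, valid for every policy $\pi$ and every $V$ with $V(s_L)=0$:
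\begin{equation}\label{eq:tel}
R(\pi,P_0)-V(s_0)=\sum_l\E^{\pi,P_0}\big[r(s_l,a_l)+P_0V(s_l,a_l)-V(s_l)\big].
\end{equation}

\paragraph{Certainty Equivalents.}
The first part of \eqref{eq:CE} is Jensen's inequality. For the second, $g=e^{-\theta f}$ takes values in $[e^{-\theta L},1]$. Since $e^x-1\le2x$ on $[0,1]$,
\[
|\ln\mu g-\ln\mu'g|\le e^{\theta L}|\mu g-\mu'g|\le\tfrac12(e^{\theta L}-1)\|\mu-\mu'\|_1\le\theta L\|\mu-\mu'\|_1 .
\]

\paragraph{Computational Complexity.}
An episode of PO-RB takes $O(JK\sum_l|\St_l||\A||\St_{l+1}|)$ operations, where $J=O(\ln(LT))$. For RPO-LR the factor $J$ is absent.

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:set}}
For distributions $\mu,\mu'$ let $B=\sum_x\sqrt{\mu(x)\mu'(x)}$. By Cauchy--Schwarz, $\|\mu-\mu'\|_1^2\le(2-2B)(2+2B)$, so $B\le\exp(-\|\mu-\mu'\|_1^2/8)$. Applying this conditionally on the pair visited in layer $l$ shows that
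\[
M_t(k)=\sqrt{\Lambda_t(k)/\Lambda_t(k_l^*)}\;\exp\big((t-1)d_l(k)^2/8\big)
\]
is a nonnegative supermartingale with $M_1(k)=1$. By Ville's inequality and a union bound, with probability at least $1-\eta$ we have $M_t(k)\le|G|/\eta$ for all $t$ and all $k\in G$. Assume this event.

Then $\Lambda_t(k)\le(|G|/\eta)^2\Lambda_t(k_l^*)$ for all $k\in G$, which is (i).

Claim (ii) is trivial for $k=k_l^*$. Any other $k\in C_t(G,\eta)$ satisfies $\sqrt{\Lambda_t(k)/\Lambda_t(k_l^*)}\ge\eta/|G|$, and hence $(t-1)d_l(k)^2\le16\ln(|G|/\eta)$. In this case $|G|\ge2$, so also $d_l(k)^2\le4\le6\ln(|G|/\eta)$. Adding the two inequalities gives $t\,d_l(k)^2\le22\ln(|G|/\eta)$. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}
The sum of all charges equals the sum of the final debts. A bidder of level $j$ has debt at most $w_j$ before its last charge, so its final debt is at most $w_j+L$. This is at most $\frac32w_j$, because $w_j\ge2L\beta\ge2L$. By \eqref{eq:J},
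\[
\sum_{j=0}^Jw_j=2L\beta2^J\sum_{j=0}^J(j+1)2^{-j}+2L\ln L\le8L\beta2^J+2L\beta2^J=10L\beta2^J .
\]
There are at most $mL$ groups in total, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:active}}
Let $I_t$ indicate that $(G_l^*,j)$ is charged in episode $t$. It is determined by $\Hi_t$ and $(s_{t,l},a_{t,l})$. Define
\[
X_t=\sum_{i\le t}I_i\Big(\CE_{\theta_j}\big(P_0(s_{i,l},a_{i,l}),V_i\big)-V_i(s_{i,l+1})\Big).
\]
The function $V_t$ is $\Hi_t$-measurable. By the definition of $\CE$, the process $e^{\theta_jX_t}$ is therefore a martingale that starts at $1$. By Ville's inequality, with probability at least $1-\delta_j$ we have $X_t\le w_j$ for all $t$.

Let $\Ev_{l,j}$ be the intersection of this event with the event of Lemma~\ref{lem:set} for $(G_l^*,\delta_j)$. On $\Ev_{l,j}$ we have $k_l^*\in C_t(G_l^*,\delta_j)$, so the bidder never bids more than $\CE_{\theta_j}(P_0(s,a),V_t)$. When it is charged, the price equals its bid. Its debt after episode $t$ is thus at most $X_t\le w_j$. \qed

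\subsection{Proof of Lemma~\ref{lem:opt}}
Put $\Delta=V^*-V\le L$. Fix $s\in\St_l$, and write $\mu=P_0(s,\pi^*(s))$ and $\vartheta=\vartheta_l$. The hypothesis at $a=\pi^*(s)$ and the Cauchy--Schwarz inequality give
\begin{align*}
\Delta(s)-L\xi_l&\le\mu V^*-\CE_\vartheta(\mu,V)
=\frac1\vartheta\ln\mu\big[e^{\vartheta(\mu V^*-V^*)}e^{\vartheta\Delta}\big]\\
&\le\frac1{2\vartheta}\ln\mu e^{2\vartheta(\mu V^*-V^*)}+\frac1{2\vartheta}\ln\mu e^{2\vartheta\Delta}.
\end{align*}
We have $2\vartheta\le1/L$, and $e^x\le1+x+x^2$ for $|x|\le1$. So the first term is at most $2\vartheta\Var_\mu(V^*)$. The map $x\mapsto x^{-1}\ln\mu e^{x\Delta}$ is nondecreasing on $(0,\infty)$, so the second term is at most $L\ln\mu e^{\Delta/L}$.

Let $\Phi=e^{\Delta/L}\le3$ and $g(s)=2\vartheta_l\Var_\mu(V^*)+L\xi_l\ge0$. We have shown that
\[
\mu\Phi\ge\Phi(s)e^{-g(s)/L}\ge\Phi(s)-3g(s)/L .
\]
Take expectations along a trajectory of $\pi^*$ and sum over the layers. Since $\Phi(s_L)=1$,
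\[
\frac{\Delta(s_0)}L\le\Phi(s_0)-1\le\frac3L\sum_l(2\vartheta_lv_l+L\xi_l).
\]
Multiplying by $L$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\rho=\sqrt{L^3mT\ln(n/\delta)}$. If $T\le mL\beta$, then $\Reg\le LT\le\rho$. Assume $T>mL\beta$. The maximum in \eqref{eq:J} then exceeds $1$, so $2^J$ is at most twice that maximum. Consequently
\begin{equation}\label{eq:Jb}
LT2^{-J}\le\rho,\qquad15mL^2\beta2^J\le30\rho+30mL^2\ln L .
\end{equation}
Let $\mathcal F=\Ev\cap\bigcap_l\Ev_{l,J}$. By Proposition~\ref{prop:cert} and Lemma~\ref{lem:active},
\begin{equation}\label{eq:F}
LT\,\prb(\mathcal F^c)\le LT(\delta/T+2\delta^{J+1})\le L\delta+2\delta LT2^{-J}\le3\delta\rho .
\end{equation}

\paragraph{The second sum in \eqref{eq:dec}.}
The steps at which a bidder is charged contribute at most $30\rho+30mL^2\ln L$, by Lemma~\ref{lem:budget} and \eqref{eq:Jb}. At every other step the price is the floor, which is at most $P_0V_t$ on $\mathcal F$. On $\mathcal F$ these steps contribute at most
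\[
W_2=\sum_{t,l}\one\{\text{no charge at }(t,l)\}\big(P_0V_t(s_{t,l},a_{t,l})-V_t(s_{t,l+1})\big).
\]
This is a sum of $LT$ martingale differences, each with conditional range at most $L$.

\paragraph{The first sum in \eqref{eq:dec}.}
We claim that $\ln(1/\delta_j)\le4^j\beta$ for all $j$. For $j<J$ this follows from $j+1\le4^j$. For $j=J\ge1$, inequality \eqref{eq:J} gives $\ln(1/\delta_J)\le(J+1+2^J)\beta\le4^J\beta$. Hence $\ln(n/\delta_j)\le4^j\ln(n/\delta)$.

Work on $\mathcal F$, and let $j_l$ be the least $j$ for which $\Ev_{l,j}$ occurs. Every $k\in C_t(G_l^*,\delta_{j_l})$ satisfies, at every pair of layer $l$,
\[
\|P^k(s,a)-P_0(s,a)\|_1\le\xi_{t,l}:=5\cdot2^{j_l}\sqrt{\frac{m\ln(n/\delta)}{Lt}} .
\]
Indeed, if $m=K$ then $G_l^*=\{k_l^*\}$ and the left side is zero. If $m<K$, then $m\ge m_*$ forces $\gamma\le\sqrt{m/L}$, and we apply Lemma~\ref{lem:set}(ii) and Assumption~\ref{as}.

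The bidder $(G_l^*,j_l)$ is always active. By Proposition~\ref{prop:cert} and \eqref{eq:CE}, the cap is at least $\CE_{\theta_{j_l}}(P_0(s,a),V_t)$. By \eqref{eq:CE} again, the bid of $(G_l^*,j_l)$ is at least $\CE_{\theta_{j_l}}(P_0(s,a),V_t)-L\xi_{t,l}$, and so is the price.

Lemma~\ref{lem:opt} is deterministic, so it applies to $V_t$ with the random values $\vartheta_l=\theta_{j_l}=2^{j_l}\theta_0$ and $\xi_l=\xi_{t,l}$. Using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
\[
\sum_t\big(V^*(s_0)-V_t(s_0)\big)\le\sum_l2^{j_l}c_l,\qquad c_l=6T\theta_0v_l+30\sqrt{LmT\ln(n/\delta)} .
\]
The $c_l$ are deterministic. By \eqref{eq:var} and \eqref{eq:Jb}, $\sum_lc_l\le\frac34LT2^{-J}+30\rho\le31\rho$. Also,
\[
2^{j_l}=1+\sum_{j<j_l}2^j\le1+\sum_{j<J}2^j\one\{\Ev_{l,j}^c\}.
\]

\paragraph{Combining the bounds.}
Define the nonnegative random variable
\[
Y=LT\,\one\{\mathcal F^c\}+\sum_lc_l\sum_{j<J}2^j\one\{\Ev_{l,j}^c\}.
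\]
Since $\Reg\le LT$, the following holds both on and off $\mathcal F$:
\[
\Reg\le61\rho+30mL^2\ln L+Y+W_1^++W_2^+ .
\]
By \eqref{eq:F}, Lemma~\ref{lem:active} and $\delta\le1/4$,
\[
\E Y\le3\delta\rho+31\rho\sum_{j\ge0}2^j\cdot2\delta^{j+1}\le127\delta\rho .
\]
Markov's inequality gives $\prb(Y>254\rho)\le\delta/2$. Since $\rho\ge L\sqrt{LT\beta}$, the Azuma--Hoeffding inequality gives $\prb(W_i>\rho)\le\delta^2\le\delta/4$ for $i=1,2$. So $\Reg\le317\rho+30mL^2\ln L$ with probability at least $1-\delta$.

Finally, $\E W_i^+\le\rho/2$ and $\E Y\le32\rho$, so $\E[\Reg]\le94\rho+30mL^2\ln L$. \qed

\subsection{Proof of Theorems~\ref{thm:finite} and~\ref{thm:robust}}
In both algorithms $V_t(s)\ge r(s,a)+b_t(s,a)$, with equality at $a=\pi_t(s)$. Applying \eqref{eq:tel} to $\pi^*$ and to $\pi_t$ gives
\begin{equation}\label{eq:sim}
V^*(s_0)-R(\pi_t,P_0)\le\sum_l\E^{\pi^*,P_0}\big[(P_0V_t-b_t)(s_l,a_l)\big]+\sum_l\E^{\pi_t,P_0}\big[(b_t-P_0V_t)(s_l,a_l)\big].
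\end{equation}
Suppose that all prototypes in all the sets $\K_{l,t}$ are within $\ell_1$-distance $\xi$ of $P_0$ at every pair. The price lies between the floor and the cap, so $|b_t-P_0V_t|\le\frac12(L-1-l)\xi$ in layer $l$. Each sum in \eqref{eq:sim} is then at most $L^2\xi/4$.

For PO-RB, on $\Ev$ we may take $\xi=5\gamma\sqrt{\ln(KLT/\delta)/t}$ by Lemma~\ref{lem:set} and Assumption~\ref{as}. If $t>25\ln(KLT/\delta)/h^2$, then every $k\in\K_{l,t}$ has $d_l(k)<h$, and hence $d_l(k)=0$. In that case we may take $\xi=0$. This proves Theorem~\ref{thm:finite}.

For RPO-LR, the conclusions of Lemma~\ref{lem:set} hold in all layers with probability at least $1-\delta$. On this event $P_0\in\U_t$ for all $t$, so the algorithm is $\delta$-robust. Moreover $b_t=\underline b_t\le P_0V_t$, so the second sum in \eqref{eq:sim} is nonpositive. Taking $\xi=5\gamma\sqrt{\ln(KL/\delta)/t}$ and summing over $t$ proves Theorem~\ref{thm:robust}. \qed

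\subsection{Proof of Proposition~\ref{prop:net}}
Fix a layer and one of its pairs $(s,a)$, and put $\eta=\delta/(LT^2)$. By the usual volume argument, the simplex on $\St_{l+1}$ is covered by at most $(1+4/\eta)^{S_{\max}}\le K'$ balls of $\ell_1$-radius $\eta/2$. So $\K_l$ splits into at most $K'$ cells, within each of which the vectors $P^k(s,a)$ are at distance at most $\eta$.

Let $\gamma(k)\in[1,\infty]$ be the least constant for which the layer would satisfy Assumption~\ref{as} if $k$ were true. It can be computed from the prototypes. From each cell select a prototype that minimizes $\gamma(k)$.

Let $\bar P$ be the kernel formed by the prototypes selected from the cells of the $k_l^*$. Since $\gamma(k_l^*)\le\gamma$, the selected prototypes with true kernel $\bar P$ form an $(L,\min\{K,K'\},\gamma)$-instance. Our bounds apply to that instance.

By Assumption~\ref{as}, $\|\bar P(s',a')-P_0(s',a')\|_1\le\gamma\eta\le\delta/(LT)$ at every pair. So a transition under $\bar P$ and a transition under $P_0$ can be coupled to differ with probability at most $\delta/(2LT)$. The two full runs then differ with probability at most $\delta$. Coupling a single episode gives $|R(\pi,\bar P)-R(\pi,P_0)|\le L/(2T)$ for every $\pi$. When the runs agree, their regrets therefore differ by at most $L$. \qed

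\section{Proofs of the Lower Bounds}

\subsection{The Hard Instance}
Fix $\gamma<\infty$ and $0<\epsilon\le1/(72L)$. Set
\[
q=\frac1{4L},\qquad\alpha=\frac{18\epsilon}{4\gamma-3}\le\frac{18\epsilon}\gamma\le\frac18 .
\]
Let $\Z=\mathbb F_3^d$, where $d$ is least with $(3^d-1)/2\ge K$. Then $|\Z|\le6K$. Choose nonzero, pairwise non-proportional linear forms $f_1,\dots,f_K$ on $\Z$, and read their values as the real numbers $-1,0,1$. For uniform $z\in\Z$, the values $f_k(z)$ are uniform and pairwise independent. Thus, for $k\ne k'$,
\[
\E f_k=0,\qquad\E|f_k|=\E f_k^2=\tfrac23,\qquad\E|f_k-f_{k'}|=\tfrac89,\qquad\E(f_k-f_{k'})^2=\tfrac43 .
\]

Each of the layers $1,\dots,L-1$ is a copy of $\{\text{live},\text{dead}\}\times(\Z\cup\{\bot\})$, and $s_0$ is live. The reward is $1$ at live states and $0$ at dead states. The actions are $0,1,\dots,K$. Layer $L-1$ has a single prototype, which moves to $s_L$.

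Each layer $l\le L-2$ has prototypes $1,\dots,K$. Under prototype $k$, action $a$ has death probability
\[
q_k(a)=\begin{cases}q-\epsilon,&a=k,\\ q-\epsilon/2,&a=0,\\ q,&\text{otherwise.}\end{cases}
\]
From a live state $s$, for $z\in\Z$,
\begin{gather*}
P^k((\text{live},z)\mid s,a)=\frac{1+\alpha\one\{a\ne k\}f_k(z)}{2|\Z|},\\
P^k((\text{live},\bot)\mid s,a)=\tfrac12-q_k(a),\qquad P^k((\text{dead},\bot)\mid s,a)=q_k(a).
\end{gather*}
From a dead state, every action leads to $(\text{dead},z)$ with probability $(1+\alpha f_k(z))/(2|\Z|)$ and to $(\text{dead},\bot)$ with probability $\frac12$. The true prototypes form a vector $\bk=(k_0,\dots,k_{L-2})$.

Let $x_l^\pi(a)$ be the probability that $\pi$ plays $a$ in layer $l$, given that the state there is live. It depends only on $\pi$ and on the kernels of the earlier layers.

\begin{lemma}\label{lem:hard}
Every $\bk$ gives an $(L,K,\gamma)$-instance, and every policy $\pi$ satisfies
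\[
V^*(s_0)-R(\pi,P_0)\ge\frac{9\epsilon}{32}\sum_{l=0}^{L-2}(L-1-l)\big(1-x_l^\pi(k_l)\big).
\]
\end{lemma}
\begin{proof}
Let $k\ne k'$. If $s$ is dead or $a\notin\{k,k'\}$, then $\|P^k(s,a)-P^{k'}(s,a)\|_1=4\alpha/9$. Otherwise this distance is $\alpha/3+2\epsilon=4\gamma\alpha/9$. So Assumption~\ref{as} holds.

Under any policy, a live trajectory stays live through layer $L-1$ with probability at least $1-Lq=3/4$. All live states of layer $l+1$ have the same optimal value, which is therefore at least $\frac34(L-1-l)$. Dead states have value $0$. At a live state of layer $l$, any action other than $k_l$ thus loses at least $\frac\epsilon2\cdot\frac34(L-1-l)$. Now apply \eqref{eq:tel} with $V=V^*$, noting that the state in layer $l$ is live with probability at least $3/4$.
\end{proof}

We also need a standard second-moment change of measure. Write $\chi^2(\mu\|\mu')=\sum_x(\mu(x)-\mu'(x))^2/\mu'(x)$.

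\begin{lemma}\label{lem:com}
Let the kernels $P$ and $P'$ have the same supports and differ only in layer $l$. Let $Q$ and $Q'$ be the corresponding laws of the interaction with a fixed algorithm. Put
\[
\chi_t=\E_{Q'}\big[\chi^2\big(P(s_{t,l},a_{t,l})\,\|\,P'(s_{t,l},a_{t,l})\big)\mid\Hi_t\big].
\]
Let $\tau\le T$ be an $(\Hi_t)$-stopping time with $\sum_{t<\tau}\chi_t\le B$ almost surely. Then every $D\in\Hi_\tau$ satisfies
\[
Q(D)^2\le e^BQ'(D)\qquad\text{and}\qquad Q(D)\le Q'(D)+\sqrt{(e^B-1)Q'(D)} .
\]
\end{lemma}
\begin{proof}
Let $Z_t$ be the density of $Q$ with respect to $Q'$ on $\Hi_t$. Then $Z_1=1$ and $\E_{Q'}[Z_{t+1}^2\mid\Hi_t]=Z_t^2(1+\chi_t)$. So $Z_t^2\exp(-\sum_{i<t}\chi_i)$ is a $Q'$-supermartingale. Optional stopping gives $\E_{Q'}Z_\tau^2\le e^B$ and $\E_{Q'}Z_\tau=1$. Apply Cauchy--Schwarz to $Q(D)=\E_{Q'}[Z_\tau\one_D]$ and to $Q(D)-Q'(D)=\E_{Q'}[(Z_\tau-1)\one_D]$.
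\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The case $\gamma=\infty$ follows from the case $\gamma=\sqrt K$, so let $\gamma<\infty$. Write $m=m_*$. Since $\gamma^2L\ge2$, we have $2\le m\le\frac32\gamma^2L$. Take
\[
\epsilon=\frac1{72}\min\Big\{\frac1L,\ \sqrt{\frac{m\ln(1+K/m)}{LT}}\Big\}.
\]
Fix $l\le L-2$ and the true prototypes of all other layers. Let $Q_k$ be the law of the interaction when $k_l=k$. Let $Q_\circ$ be the law when layer $l$ instead follows the kernel $P^\circ$, defined by the same formulas with $\alpha$ replaced by $0$ and with death probability $q$ for every $a\ge1$.

If $s$ is live and $a=k$, then
\[
\chi^2(P^k(s,a)\|P^\circ(s,a))=\frac{\epsilon^2}q+\frac{\epsilon^2}{1/2-q}\le8L\epsilon^2 .
\]
At all other pairs this divergence equals $\alpha^2/3\le108\epsilon^2/\gamma^2\le162L\epsilon^2/m$. With $x_t(k)=x_l^{\pi_t}(k)$, we get $\chi_t\le8L\epsilon^2x_t(k)+162L\epsilon^2/m$.

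Let $D_k$ be the event that $\sum_{t\le T}x_t(k)>3T/(2m)$. Since $\sum_k\sum_tx_t(k)\le T$, at most $2m/3$ of these events occur together. Hence
\[
\frac1K\sum_kQ_\circ(D_k)\le\frac{2m}{3K}\le\frac23 .
\]
Let $\tau$ be the first $t$ with $\sum_{i\le t}x_i(k)>3T/(2m)$, or $T$ if there is none. Because $x_t(k)$ is $\Hi_t$-measurable, $\tau$ is a stopping time and $D_k\in\Hi_\tau$. Moreover,
\[
\sum_{t<\tau}\chi_t\le\frac{174LT\epsilon^2}m\le B:=\frac1{24}\ln\Big(1+\frac Km\Big).
\]
Bernoulli's inequality gives $e^B-1\le K/(24m)$. By Lemma~\ref{lem:com} and the concavity of the square root,
\[
\frac1K\sum_kQ_k(D_k)\le\frac23+\sqrt{\frac K{24m}\cdot\frac{2m}{3K}}=\frac56 .
\]
Outside $D_k$ we have $\sum_t(1-x_t(k))\ge T/4$, since $m\ge2$.

Now draw $\bk$ uniformly. We have shown that $\E\sum_t(1-x_l^{\pi_t}(k_l))\ge T/24$ for every $l\le L-2$. By Lemma~\ref{lem:hard} and $\sum_l(L-1-l)\ge L^2/4$, the expected regret averaged over $\bk$ is at least $\frac9{32}\cdot\frac1{96}\,\epsilon L^2T$. Some $\bk$ attains the average. Substituting $\epsilon$ proves the theorem. \qed

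\subsection{Proof of Corollary~\ref{cor}}
The function $\phi(x)=x\ln(1+K/x)$ is increasing, tends to $K$ as $x\to\infty$, and satisfies $\phi(K)=K\ln2$ and $\phi(2x)\le2\phi(x)$. Either $m_*=K\le\gamma^2L$, or $\gamma^2L\le m_*\le2\gamma^2L$. In both cases $\phi(m_*)$ is within a factor $2$ of $\phi(\gamma^2L)$. Since $\mathcal R=\min\{LT,\sqrt{L^3T\phi(\gamma^2L)}\}$, Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, use Theorem~\ref{thm:main} with $m=m_*$ and $\delta=1/4$. As $\ln(4\lceil K/m_*\rceil)\le3\ln(1+K/m_*)$ and $\Reg\le LT$, we get
\[
\E[\Reg]=O\big(\mathcal R+\min\{LT,\ m_*L^2\ln L\}\big).
\]
The last minimum is at most $\sqrt{L^3m_*T}$ when $T\ge m_*L\ln^2L$. For every $T$ it is at most the geometric mean $\sqrt{L^3m_*T\ln L}$. It is also at most $LT$, and $m_*\le\phi(m_*)/\ln2$. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:roblower}}
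Let $N=(L-1)(K-1)/\delta\ge16$, and use the hard instance with
\[
\epsilon=\frac1{72}\min\Big\{\frac1L,\ \gamma\sqrt{\frac{\ln N}T}\Big\}.
\]
Then $T\alpha^2\le\frac1{16}\ln N$. In this proof layers range over $0,\dots,L-2$, and $Q_\bk$ is the law of the interaction under $\bk$. Distinct prototypes differ at every pair. So $P_0\in\U_t$ holds exactly when $k_l\in\K_{l,t}$ for all $l$.

\paragraph{Step 1: a maximin policy plays $0$ at the live states of layer $l$ whenever $|\K_{l,t}|\ge2$.}
Let $\bar q_l(a)=\max_{k\in\K_{l,t}}q_k(a)$. A policy that minimizes $\bar q_l$ in each layer has conditional death probability at most $\min_a\bar q_l(a)$ in layer $l$, under every $P\in\U_t$.

Now consider a kernel in $\U_t$ that attains $\bar q_l(a)$ at every live pair. Under it, every policy has conditional death probability at least $\min_a\bar q_l(a)$ in each layer. Every live state is reached with positive probability. So the inequality is strict in any layer where the policy puts weight on a non-minimizer at a live state, and such a policy has strictly smaller worst-case reward. Maximin policies therefore use only minimizers of $\bar q_l$. If $|\K_{l,t}|\ge2$, then $\bar q_l(a)=q>\bar q_l(0)$ for all $a\ge1$, which proves the claim.

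\paragraph{Step 2: few layers are reduced to one candidate.}
Let $\tau_l$ be the first episode with $|\K_{l,t}|=1$, or $\infty$ if there is none. Define
\[
D_{\bk,l}=\{\tau_l\le T,\text{ and }k_{l'}\in\K_{l',t}\text{ for all $l'$ and all }t\le\tau_l\}.
\]
Let $\bk'$ differ from $\bk$ exactly in layer $l$. By Step 1, before episode $\tau_l$ the pair visited in layer $l$ has a dead state or the action $0$. At such a pair, the $\chi^2$-divergence between two prototypes is at most $\frac12\cdot\frac43\alpha^2/(1-\alpha)\le\alpha^2$. Lemma~\ref{lem:com} with $\tau=\min\{\tau_l,T\}$ gives
\begin{equation}\label{eq:com}
Q_\bk(D_{\bk,l})^2\le N^{1/16}\,Q_{\bk'}(D_{\bk,l}).
\end{equation}

Fix $\bk'$, and consider the events $D_{\bk,l}$ for all pairs $(\bk,l)$ such that $\bk$ differs from $\bk'$ exactly in layer $l$. On such an event $\K_{l,\tau_l}=\{k_l\}$ excludes $k'_l$, while every other layer $l'$ retains $k'_{l'}$ through episode $\tau_l$.

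These events are pairwise disjoint. Two of them with the same $l$ prescribe different sets $\K_{l,\tau_l}$. If two of them with layers $l\ne l'$ occurred, say with $\tau_l\le\tau_{l'}$, then $\K_{l,\tau_l}$ would both exclude and contain $k'_l$. Each event also implies that the kernel of $\bk'$ is missing from some $\U_t$ with $t\le T$. By property (b), their $Q_{\bk'}$-probabilities sum to at most $\delta$.

Sum \eqref{eq:com} over these events and over all $\bk'$. Each pair $(\bk,l)$ is counted $K-1$ times, so
\[
\frac1{K^{L-1}(L-1)}\sum_{\bk,l}Q_\bk(D_{\bk,l})^2\le\frac{N^{1/16}\delta}{(K-1)(L-1)}=N^{-15/16}.
\]
By Cauchy--Schwarz, some $\bk$ satisfies
\[
\frac1{L-1}\sum_lQ_\bk(D_{\bk,l})\le16^{-15/32}<0.3 .
\]

\paragraph{Step 3: the regret under this $\bk$.}
By Markov's inequality, more than half of the events $D_{\bk,l}$ occur with probability at most $0.6$. So with probability at least $0.4-\delta\ge1/3$, at most half of them occur and $P_0\in\U_t$ for all $t\le T$.

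On this event, $\tau_l\le T$ implies $D_{\bk,l}$. Hence at least $(L-1)/2$ layers have $\tau_l>T$. By Step 1, these layers have $x_l^{\pi_t}(k_l)=0$ in every episode. Their weights $L-1-l$ are distinct positive integers, so they sum to at least $(L-1)^2/8\ge L^2/32$. Lemma~\ref{lem:hard} gives
\[
\Reg\ge\frac9{1024}\,\epsilon L^2T .
\]
Finally, $N\ge KL/(4\delta)\ge\sqrt{KL/\delta}$, so $\ln N\ge\frac12\ln(KL/\delta)$. Substituting $\epsilon$ proves the theorem. \qed

\end{document}
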